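\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{asm}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\bc}{\mathrm{bc}}
\newcommand{\cf}{\mathrm{cf}}

\begin{document}
\title[A short proof of the expansions for regression adjustment]{A short proof of the stochastic expansions for regression adjustment with many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main theorem of Chiang, Matsushita and Otsu (2023), which expands three regression adjustment estimators to second order under complete randomization with a growing number of covariates. Their sixth-moment calculations are replaced by one inequality for leave-one-out sums, proved by swapping a treated unit with a control unit. The argument uses fewer assumptions and gives smaller remainders. In particular, the cross-fitted estimator with $p$ regressors is shown to be asymptotically normal when $\kappa\log p=o(1)$, where $\kappa$ is the largest leverage. For leverages of equal order, this extends the admissible range from $p=o(n^{3/4}/(\log n)^{1/2})$ to $p=o(n/\log n)$. We also supply the correction terms needed in the stated formula for the variance of the quadratic term.
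\end{abstract}

\maketitle

\section{Introduction}

Randomized experiments are routinely analyzed by regressing outcomes on pretreatment covariates. In the finite population framework of \citet{neyman}, such an analysis has to be justified by the assignment mechanism alone. \citet{lin} provided this justification for a fixed number of covariates, in response to the criticism of \citet{freedman}. When the number $p$ of regressors grows with the number $n$ of units, the bias of Lin's estimator can exceed its standard deviation, and \citet{leiding} proposed an analytic correction.

\citet*{cmo}, hereafter CMO, compared these two estimators with a cross-fitted one. Their Theorem 1 says that all three have the same linear and quadratic terms, that only Lin's estimator has an additional bias term, and that the cross-fitted estimator obeys the smallest remainder bound. Their proof expands the inverse Gram matrix to second order. The second moment of the resulting cubic term is a sixfold sum, which is split into fifteen terms and bounded through ten auxiliary inequalities and a list of assignment moments up to order six. The expansion is then repeated for the leave-one-out Gram matrices.

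In this paper we obtain the expansions without these calculations. The proof has three steps. First, the second moment of a leave-one-out sum is bounded by the size of the fitted vector and by its change when one unit is deleted. This holds for any fitting rule and follows from two sign changes. Second, we apply the bound to the whole nonlinear part of the least squares coefficient, so that no cubic term has to be isolated. This gives the expansion of the cross-fitted estimator. Third, each of the other two expansions follows by one use of the Cauchy--Schwarz inequality. The only moment formula used in these steps is the variance of a sum over a simple random sample. The only outside probabilistic tool is the matrix Chernoff bound, which keeps the Gram matrix away from singularity.

The shorter argument also proves more. The bound on the cross-fitted remainder no longer contains $p$, and hence asymptotic normality requires no growth condition beyond the standing assumptions.

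\subsection{Relationship to the literature}

The framework and the assumptions are those of \citet{leiding}. The form of the expansions is due to CMO, and our calculation of the variance of the quadratic term is a condensed version of theirs. The cross-fitted estimator derives from \citet{am}; see also \citet{wu} and, for exactly unbiased variants, \citet{abadie}.

Wide ranges of $p$ are already available for other estimators. \citet{lu} and \citet{zhao} treat $p=o(n)$ for debiased estimators built on the Gram matrix of the whole population, which is not random. \citet{song} retains the random inverse, adds Neumann series corrections up to a fixed degree $d$, and obtains asymptotic normality when $p^{d+3}(\log p)^{d+1}=o(n^{d+2})$. That paper also uses swaps of units, through a Poincar\'e inequality. We are not aware of an earlier improvement on the range of CMO for the cross-fitted estimator itself.

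Bounding a leave-one-out sum by the stability of the fitting rule is a classical idea for independent data. It goes back to \citet{rogers} and \citet{devroye}; see also \citet{bousquet}, \citet{bayle}, and the survey of \citet{jlei}. Lemma \ref{lem:loo} below adapts this idea to complete randomization, using the familiar device of symmetrization within random pairs.

\section{Methodology}\label{sec:setup}

Unit $i=1,\ldots,n$ has fixed potential outcomes $y_i(1),y_i(0)$ and a fixed regressor vector $z_i=(1,x_i')'\in\mathbb{R}^p$. The treated units form a uniformly distributed subset of size $n_1$, and the other $n_0=n-n_1$ units are controls. Write $T_i$ for the treatment indicator and $Y_i=y_i(T_i)$ for the observed outcome. The target is $\tau=\mu_1-\mu_0$, where $\mu_t=n^{-1}\sum_i y_i(t)$. Put
\[
\pi=\frac{n_1}{n},\qquad q=\frac{n_0}{n_1},\qquad w_i=\frac{T_i}{\pi}-1.
\]
Thus $w_i=q$ for treated units and $w_i=-1$ for controls. The matrix $Z=(z_1,\ldots,z_n)'$ has full column rank, and $P=Z(Z'Z)^{-1}Z'$.

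Let $\hat\beta_1$ be the OLS coefficient of $Y_j$ on $z_j$ over the treated units, and let $\hat\beta_1^{(i)}$ be the coefficient over the treated units other than $i$. In particular, $\hat\beta_1^{(i)}=\hat\beta_1$ if $T_i=0$. The regression adjustment, bias-corrected, and cross-fitted estimators of $\mu_1$ are
\begin{align}
\hat\mu_1^{\adj}&=\frac1n\sum_{i=1}^n\Big\{\frac{T_i}{\pi}Y_i-w_iz_i'\hat\beta_1\Big\},\nonumber\\
\hat\mu_1^{\bc}&=\hat\mu_1^{\adj}+\frac{q}{n_1}\sum_{i=1}^nT_iP_{ii}(Y_i-z_i'\hat\beta_1),\label{eq:est}\\
\hat\mu_1^{\cf}&=\frac1n\sum_{i=1}^n\Big\{\frac{T_i}{\pi}Y_i-w_iz_i'\hat\beta_1^{(i)}\Big\}.\nonumber
\end{align}
The first equals $n^{-1}\sum_i z_i'\hat\beta_1$, because the OLS residuals of the treated units sum to zero. The estimators of $\mu_0$ are defined by exchanging the labels of the two arms, which replaces
\begin{equation}
(T_i,\ \pi,\ q,\ w_i)\quad\text{by}\quad(1-T_i,\ 1-\pi,\ 1/q,\ -w_i/q).\label{eq:relabel}
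\end{equation}
Finally, $\hat\tau^a=\hat\mu_1^a-\hat\mu_0^a$ for $a\in\{\adj,\bc,\cf\}$. An estimator may be given any value when one of its Gram matrices is singular, an event whose probability will tend to zero.

\section{Asymptotic theory}

\subsection{Stochastic expansion}

Let $\beta_t$ be the OLS coefficient of $y_i(t)$ on $z_i$ over all $n$ units, with residuals $e_i(t)=y_i(t)-z_i'\beta_t$. Define
\[
\kappa=\max_iP_{ii},\qquad \cE_2=\max_t\frac1n\sum_{i=1}^ne_i(t)^2,\qquad \cE_\infty=\max_{t,i}|e_i(t)|.
\]
CMO work under the following conditions as $n\to\infty$.

\begin{asm}\leavevmode
\begin{description}
\item[(i)] The group sizes are fixed by design, and $n/\min(n_1,n_0)=O(1)$.
\item[(ii)] $\kappa\log p=o(1)$.
\item[(iii)] $e(1)'e(0)>(-1+\eta)\|e(1)\|\|e(0)\|$ for a fixed $\eta>0$.
\item[(iv)] $\cE_\infty^2=o(n\cE_2)$.
\end{description}
\end{asm}

With $a_i=e_i(1)+q^{-1}e_i(0)$ and $\rho_i=-e_i(1)+q^{-2}e_i(0)$, their linear, quadratic, and bias terms can be written as
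\[
\cL=\frac1n\sum_{i=1}^nw_ia_i,\qquad
\cW=\frac1n\sum_{i\ne j}w_iw_jP_{ij}\rho_j,\qquad
B^{\adj}=\frac qn\sum_{i=1}^nP_{ii}\rho_i,
\]
where $\sum_{i\ne j}$ runs over ordered pairs. Their expression for the variance of $\sqrt n\cW$ is
\[
V_W=\frac1n\sum_{i=1}^nP_{ii}\{q^2e_i(1)^2+q^{-2}e_i(0)^2-2e_i(1)e_i(0)\}
+\frac{q^2}{n}\sum_{i\ne j}P_{ij}^2\rho_i\rho_j.
\]

\begin{thm}\label{thm:main}
Under Assumptions (i) and (ii), the following statements hold.
\begin{description}
\item[(i)] $B^{\adj}=O(n^{-1/2}(\cE_2\kappa p)^{1/2})$, and
\begin{align*}
\hat\tau^{\adj}-\tau&=B^{\adj}+\cL+\cW+O_p(n^{-1/2}(\cE_2\kappa^2p)^{1/2}),\\
\hat\tau^{\bc}-\tau&=\cL+\cW+O_p(n^{-1/2}(\cE_2\kappa^2p)^{1/2}),\\
\hat\tau^{\cf}-\tau&=\cL+\cW+O_p(n^{-1/2}(\cE_2\kappa^2)^{1/2}).
\end{align*}
\item[(ii)] $\cL=O_p(n^{-1/2}\cE_2^{1/2})$ and $\cW=O_p(n^{-1/2}(\cE_2\kappa)^{1/2})$. The variances $\sigma_L^2=\V(\sqrt n\cL)$ and $\sigma_W^2=\V(\sqrt n\cW)$ satisfy
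\begin{align*}
\sigma_L^2&=\frac{n\|e(1)\|^2}{n_1(n-1)}+\frac{n\|e(0)\|^2}{n_0(n-1)}-\frac{\|e(1)-e(0)\|^2}{n-1}=O(\cE_2),\\
\sigma_W^2&=V_W-\frac{q^2}{n^2}\|\rho\|^2+O(\cE_2\kappa^2)=O(\cE_2\kappa).
\end{align*}
\end{description}
\end{thm}

Part (i) implies Theorem 1 (i) of CMO. Their first two remainders have $\kappa^2p+\kappa^3p(\log p)^2$ in place of $\kappa^2p$, and their third has $\kappa^2p^{1/2}+\kappa^3p(\log p)^2$ in place of $\kappa^2$. Assumptions (iii) and (iv) are not needed.

Part (ii) is their Theorem 1 (ii), with one necessary correction. CMO display $\sigma_W^2=V_W$, although their proof derives it only as a leading-order approximation. It cannot hold as an identity. For example, take $p=1$, $n_1=n_0$, $e_i(0)=(-1)^i$, and $e_i(1)=2e_i(0)$. All four assumptions hold and $V_W=(n-1)/n^2$, whereas $\cW=-n^{-2}\sum_jw_j^2\rho_j=0$. Theorem \ref{thm:main} makes the approximation precise: $\sigma_W^2-V_W=O(\cE_2(n^{-1}+\kappa^2))$. Since $\kappa\ge p/n$, this is $o(\cE_2\kappa)$ whenever $p\to\infty$.

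\subsection{Asymptotic normality}

Relative to the scale $n^{-1/2}\cE_2^{1/2}$ of the linear term, the quadratic term is $O_p(\kappa^{1/2})$ and the cross-fitted remainder is $O_p(\kappa)$. Both vanish under Assumption (ii).

\begin{cor}\label{cor:clt}
Under Assumptions (i)--(iv), $\sqrt n(\hat\tau^{\cf}-\tau)/\sigma_L\overset{d}{\to}N(0,1)$.
\end{cor}

CMO reach this conclusion under the further condition $\kappa^2p^{1/2}+\kappa^3p(\log p)^2=o(1)$. If $\kappa=O(p/n)$, their condition allows $p=o(n^{3/4}/(\log n)^{1/2})$, while Corollary \ref{cor:clt} allows $p=o(n/\log n)$.

\appendix

\section{Mathematical appendix}

\textbf{Notation:} We write $A\lesssim B$ if $A\le CB$ for all large $n$, with $C$ depending only on the bound in Assumption (i). The norm $\|\cdot\|$ is Euclidean, and $\succeq$ is the positive semidefinite order. Assumption (ii) gives $\kappa\to0$, because $\kappa=1/n$ when $p=1$. We may therefore assume that $\kappa\le\pi/4$ and $n_1,n_0\ge16$.

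By (\ref{eq:relabel}), most of the work concerns the treated arm only. Put
\[
m=n_1,\qquad S=\{i:T_i=1\},\qquad e_i=e_i(1),\qquad u_i=(Z'Z)^{-1/2}z_i,\qquad h_i=P_{ii}.
\]
Then $u_i'u_j=P_{ij}$, $\sum_iu_iu_i'=I$, and $\sum_iu_ie_i=0$. Hence, for $x\in\mathbb{R}^p$ and $v\in\mathbb{R}^n$,
\begin{equation}
\sum_i(u_i'x)^2=\|x\|^2,\qquad\Big\|\sum_iv_iu_i\Big\|\le\|v\|,\qquad\sum_ih_i=p,\qquad\sum_ih_i^2\le\kappa p.\label{pf:u}
\end{equation}
Generate the assignment from a uniform random permutation $\nu$ by setting $S_k=\{\nu(1),\ldots,\nu(k)\}$ and $S=S_m$. For fixed vectors $v_1,\ldots,v_n$ with mean $\bar v$, the variance formula for simple random sampling gives
\begin{equation}
\E\Big\|\sum_{i\in S_k}v_i-k\bar v\Big\|^2=\frac{k(n-k)}{n(n-1)}\sum_i\|v_i-\bar v\|^2\le\sum_i\|v_i\|^2.\label{pf:srs}
\end{equation}

For a set $R$ of units, define
\[
G(R)=\frac1\pi\sum_{i\in R}u_iu_i',\qquad b(R)=\frac1\pi\sum_{i\in R}u_ie_i.
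\]
Let $H(R)$ be $G(R)$ with every eigenvalue below $1/2$ raised to $1/2$, and put
\[
\gamma(R)=H(R)^{-1}b(R),\qquad g(R)=\gamma(R)-b(R).
\]
When $G(R)\succeq I/2$, the vector $\gamma(R)$ is the OLS coefficient of $e_i$ on $u_i$ over $R$. Its linear part is $b(R)$ and its nonlinear part is $g(R)$. We abbreviate $S\setminus\{i\}$ to $S\setminus i$.

On the event $\Omega=\{G(S_{m-2})\succeq\frac34I\}$ we have $G(S)\succeq G(S\setminus i)\succeq(\frac34-\kappa/\pi)I\succeq I/2$ for every $i$. Therefore, on $\Omega$,
\begin{equation}
z_i'(\hat\beta_1-\beta_1)=u_i'\gamma(S),\qquad z_i'(\hat\beta_1^{(i)}-\beta_1)=u_i'\gamma(S\setminus i).\label{pf:ols}
\end{equation}
Finally, for a function $f$ from sets of units to $\mathbb{R}^p$, we measure its size and stability by
\[
N(f)=\E\|f(S)\|^2+n\sum_{k=m-1}^{m}\E\|f(S_k)-f(S_{k-1})\|^2.
\]

\subsection{Proof of Theorem \ref{thm:main}}

\subsubsection{Proof of (i)}

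The three lemmas proved in Section \ref{sec:lemmas} give $\Prob(\Omega)\to1$ and
\begin{equation}
\E\Big[\Big(\sum_iw_iu_i'g(S\setminus i)\Big)^2\Big]\lesssim N(g)\lesssim\kappa^2\|e\|^2,\qquad N(b)\lesssim\kappa\|e\|^2.\label{pf:key}
\end{equation}
All identities for the estimators below are understood on $\Omega$. Let
\[
Q_1=\sum_iw_ie_i-\sum_{i\ne j}w_iw_jP_{ij}e_j,\qquad D=\sum_iw_ih_ie_i.
\]
By (\ref{pf:srs}), $D=O_p(\kappa\|e\|)$. Note that $\pi^{-1}\sum_{i\in S}h_ie_i=\sum_ih_ie_i+D$.

We begin with the cross-fitted estimator. Since $\sum_ju_je_j=0$, we have $b(S\setminus i)=\sum_{j:j\ne i}w_ju_je_j-u_ie_i$ for every $i$. Thus (\ref{eq:est}), (\ref{pf:ols}), and (\ref{pf:key}) yield
\begin{align}
n(\hat\mu_1^{\cf}-\mu_1)&=\sum_iw_i\{e_i-u_i'\gamma(S\setminus i)\}\nonumber\\
&=Q_1+D-\sum_iw_iu_i'g(S\setminus i)=Q_1+O_p(\kappa\|e\|).\label{pf:cf}
\end{align}

The other two estimators are compared with this one. For $i\in S$ we have $w_i=q$ and $u_i'\{b(S)-b(S\setminus i)\}=h_ie_i/\pi$, so that
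\begin{align*}
n(\hat\mu_1^{\cf}-\hat\mu_1^{\adj})&=q\sum_{i\in S}u_i'\{\gamma(S)-\gamma(S\setminus i)\}\\
&=q\sum_ih_ie_i+qD+q\sum_{i\in S}u_i'\{g(S)-g(S\setminus i)\},\\
n(\hat\mu_1^{\bc}-\hat\mu_1^{\adj})&=q\sum_ih_ie_i+qD-\frac q\pi\sum_{i\in S}h_iu_i'\gamma(S).
\end{align*}
Given $S$, the set $S_{m-1}$ arises by deleting a uniformly chosen element. Hence the Cauchy--Schwarz inequality and (\ref{pf:u}) bound the last terms by
\begin{align*}
\E\Big[\Big(\sum_{i\in S}u_i'\{g(S)-g(S\setminus i)\}\Big)^2\Big]&\le pm\,\E\|g(S_m)-g(S_{m-1})\|^2\le pN(g),\\
\E\Big[\Big(\sum_{i\in S}h_iu_i'\gamma(S)\Big)^2\Big]&\le\kappa p\,\E\|\gamma(S)\|^2\le4\kappa pN(b).
\end{align*}
Both bounds are $O(\kappa^2p\|e\|^2)$. Together with (\ref{pf:cf}), they give
\begin{align*}
n(\hat\mu_1^{\adj}-\mu_1)&=Q_1-q\sum_ih_ie_i+O_p(\kappa p^{1/2}\|e\|),\\
n(\hat\mu_1^{\bc}-\mu_1)&=Q_1+O_p(\kappa p^{1/2}\|e\|).
\end{align*}

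Now subtract the same expansions for the control arm. By (\ref{eq:relabel}), the counterpart $Q_0$ of $Q_1$ satisfies $Q_1-Q_0=n(\cL+\cW)$, and the two deterministic terms combine to $nB^{\adj}$. Since $\|e(t)\|^2\le n\cE_2$, the three expansions follow. The order of the bias follows from $|\sum_ih_i\rho_i|\le(\kappa p)^{1/2}\|\rho\|$. \qed

\subsubsection{Proof of (ii)}

The weights are bounded and exchangeable, with $\sum_iw_i=0$ and $w_i^2=q+(q-1)w_i$. Write $c_{11}=\E[w_1w_2]$, $c_{211}=\E[w_1^2w_2w_3]$, and so on. The two identities give $\E[w_1^2]=q$, $c_{11}=-q/(n-1)$, and $c_{22}=q^2+(q-1)^2c_{11}$. Multiplying $\sum_iw_i=0$ by $w_1^3$, $w_1^2w_2$, and $w_1w_2w_3$ gives in turn
\[
c_{31}=O(n^{-1}),\qquad c_{211}=-\frac{c_{31}+c_{22}}{n-2}=-\frac{q^2}{n}+O(n^{-2}),\qquad c_{1111}=-\frac{3c_{211}}{n-3}=O(n^{-2}).
\]

The linear term has mean zero. Since $\sum_ia_i=0$,
\begin{equation}
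\sigma_L^2=\frac{q\|a\|^2}{n-1}=\frac{(1+q)\|e(1)\|^2+(1+q^{-1})\|e(0)\|^2-\|e(1)-e(0)\|^2}{n-1}.\label{pf:L}
\end{equation}
This is the stated formula, and Chebyshev's inequality gives the order of $\cL$.

For the quadratic term, write $n\cW=w'Kw$, where $K_{ij}=P_{ij}(\rho_i+\rho_j)/2$ for $i\ne j$ and $K_{ii}=0$. The rows of $P$ sum to one and $P\rho=0$. Hence $K$ has row sums $r_i=(\frac12-h_i)\rho_i$ and total sum $s=-\sum_ih_i\rho_i$. With $F=\sum_{i,j}K_{ij}^2$, we have
\[
2F=\sum_i(h_i-h_i^2)\rho_i^2+\sum_{i\ne j}P_{ij}^2\rho_i\rho_j=\frac{nV_W}{q^2}+O(\kappa^2\|\rho\|^2)
\]
and
\[
F\le\sum_{i,j}P_{ij}^2\rho_i^2\le\kappa\|\rho\|^2,\qquad\|r\|^2=\tfrac14\|\rho\|^2+O(\kappa\|\rho\|^2),\qquad s^2\le\kappa p\|\rho\|^2.
\]
Group the products $K_{ij}K_{kl}$ by whether the two pairs share two, one, or no indices. Using $1/n\le p/n\le\kappa$, we obtain
\begin{align*}
\E[(n\cW)^2]&=2c_{22}F+4c_{211}(\|r\|^2-F)+c_{1111}(s^2-4\|r\|^2+2F)\\
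&=2q^2F-\frac{q^2}{n}\|\rho\|^2+O(\kappa^2\|\rho\|^2)=O(\kappa\|\rho\|^2).
\end{align*}
Also $(\E[n\cW])^2=c_{11}^2s^2=O(\kappa^2\|\rho\|^2)$. As $\|\rho\|^2\lesssim n\cE_2$, the claims on $\sigma_W^2$ follow on dividing by $n$, and Markov's inequality gives the order of $\cW$. \qed

\subsection{Proof of Corollary \ref{cor:clt}}

Assumption (iii) gives
\[
\|a\|^2\ge\min(\eta,1)\{\|e(1)\|^2+q^{-2}\|e(0)\|^2\}.
\]
So $\cE_2=O(\sigma_L^2)$ by (\ref{pf:L}), and $\max_ia_i^2/\|a\|^2\to0$ by Assumption (iv). H\'ajek's central limit theorem \citep[Theorem 1]{liding} states that the standardized sum of a simple random sample of size $n_1$ from centered numbers $a_1,\ldots,a_n$ converges to $N(0,1)$ if
\[
\frac{(n-1)\max_ia_i^2}{\min(n_1,n_0)\|a\|^2}\to0.
\]
Thus $\sqrt n\cL/\sigma_L\overset{d}{\to}N(0,1)$. By Theorem \ref{thm:main}, $\sqrt n(\hat\tau^{\cf}-\tau-\cL)/\sigma_L=O_p(\kappa^{1/2})=o_p(1)$. \qed

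\subsection{Auxiliary lemmas}\label{sec:lemmas}

The first inequality in (\ref{pf:key}) is the case $M_i=u_i'$, $\lambda=1$ of the following lemma.

\begin{lem}\label{lem:loo}
Let $M_1,\ldots,M_n$ be fixed matrices of the same size such that $\sum_i\|M_ix\|^2\le\lambda\|x\|^2$ for all $x\in\mathbb{R}^p$. For every function $f$ from sets of units to $\mathbb{R}^p$,
\[
\E\Big\|\sum_iw_iM_if(S\setminus i)\Big\|^2\lesssim\lambda N(f).
\]
\end{lem}

\begin{proof}
Call the sum $X$, and let $\ell=\min(n_1,n_0)$. For $k=1,\ldots,\ell$, pair the treated unit $i_k=\nu(m+1-k)$ with the control unit $j_k=\nu(m+k)$. Set
\[
A_k=M_{i_k}-M_{j_k},\qquad\xi_k=A_kf(S\setminus i_k),\qquad\theta=M_{j_1}\{f(S_m)-f(S_{m-1})\}.
\]
Given $S$, the pairs are exchangeable and each is uniform on $S\times S^c$. Therefore
\[
X=n_0\E[M_{i_1}f(S\setminus i_1)-M_{j_1}f(S)\mid S]=n_0\E\Big[\frac1\ell\sum_{k=1}^{\ell}\xi_k-\theta\Bigm|S\Big],
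\]
and Jensen's inequality gives
\begin{equation}
\E\|X\|^2\le2n_0^2\big\{\ell^{-1}\E\|\xi_1\|^2+|\E[\xi_1'\xi_2]|+\E\|\theta\|^2\big\}.\label{pf:jensen}
\end{equation}

For the cross term, let $R=S_{m-2}$, so that $\xi_1=A_1f(R\cup\{i_2\})$ and $\xi_2=A_2f(R\cup\{i_1\})$. Put $\zeta_k=\xi_k-A_kf(R)$ for $k=1,2$. Swapping $i_1$ with $j_1$ changes the sign of $\xi_1$ and fixes $A_2f(R)$. Swapping $i_2$ with $j_2$ changes the sign of $\zeta_2$ and fixes $A_1f(R)$. Both swaps preserve the law of $\nu$, so
\[
|\E[\xi_1'\xi_2]|=|\E[\xi_1'\zeta_2]|=|\E[\zeta_1'\zeta_2]|\le\E\|\zeta_1\|^2.
\]

Given $\nu(1),\ldots,\nu(m-1)$, each of $i_1$ and $j_1$ is uniform on $n_0+1$ units. Given $\nu(1),\ldots,\nu(m)$, the index $j_1$ is uniform on $n_0$ units. The hypothesis on the $M_i$ thus yields
\begin{align*}
n_0\E\|\xi_1\|^2&\le4\lambda\,\E\|f(S_{m-1})\|^2\le8\lambda N(f),\\
n_0\E\|\zeta_1\|^2&\le4\lambda\,\E\|f(S_{m-1})-f(S_{m-2})\|^2\le4\lambda N(f)/n,\\
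n_0\E\|\theta\|^2&\le\lambda\,\E\|f(S_m)-f(S_{m-1})\|^2\le\lambda N(f)/n.
\end{align*}
Substitute these bounds in (\ref{pf:jensen}) and use $n_0/\ell=O(1)$.
\end{proof}

\begin{lem}\label{lem:gram}
Under Assumptions (i) and (ii), $\Prob(\Omega^c)\lesssim\kappa/p$.
\end{lem}

\begin{proof}
We use the matrix Chernoff bound \citep[Theorem 2.2]{tropp} in the following form. Let $X$ be the sum of a simple random sample, drawn without replacement, from a finite family of positive semidefinite $p\times p$ matrices whose eigenvalues are at most $B$. If $\mu=\lambda_{\min}(\E X)$ and $0\le\delta<1$, then
\[
\Prob\{\lambda_{\min}(X)\le(1-\delta)\mu\}\le p\Big[\frac{\exp(-\delta)}{(1-\delta)^{1-\delta}}\Big]^{\mu/B}\le p\exp\Big(-\frac{\delta^2\mu}{2B}\Big).
\]
Take $X=G(S_{m-2})$, $B=\kappa/\pi$, $\mu=1-2/m\ge7/8$, and $\delta=1/7$. By Assumption (ii), for large $n$,
\[
p\,\Prob(\Omega^c)\le\exp\Big(\frac{2\kappa\log p-\pi/112}{\kappa}\Big)\le\exp\Big(-\frac{\pi}{224\kappa}\Big)\lesssim\kappa.\qedhere
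\]
\end{proof}

\begin{lem}\label{lem:stable}
Under Assumptions (i) and (ii), $N(b)\lesssim\kappa\|e\|^2$ and $N(g)\lesssim\kappa^2\|e\|^2$.
\end{lem}

\begin{proof}
By (\ref{pf:srs}), $\E\|b(S_k)\|^2\lesssim\kappa\|e\|^2$ for every $k$. Moreover, $n\E\|b(S_k)-b(S_{k-1})\|^2=\pi^{-2}\sum_ih_ie_i^2$. This proves the first claim.

Next we bound the size of $g$. Since $|1/\max(t,\frac12)-1|\le2|t-1|$ for $t\ge0$, every set $R$ and vector $x$ satisfy
\begin{equation}
\|(H(R)^{-1}-I)x\|\le2\|(G(R)-I)x\|.\label{pf:inv}
\end{equation}
In particular, $\|g(S)\|\le2\|(G(S)-I)b(S)\|$. As $G(S)-I=\sum_iw_iu_iu_i'$,
\[
(G(S)-I)b(S)=\sum_iw_iu_iu_i'b(S\setminus i)+\frac q\pi\sum_{i\in S}h_ie_iu_i.
\]
Apply Lemma \ref{lem:loo} with $M_i=u_iu_i'$ and $\lambda=\kappa$ to the first sum, and (\ref{pf:u}) to the second. This gives $\E\|g(S)\|^2\lesssim\kappa N(b)+\kappa^2\|e\|^2\lesssim\kappa^2\|e\|^2$.

It remains to bound the increments of $g$. Fix $k\in\{m-1,m\}$, and write $R=S_{k-1}$, $i=\nu(k)$, and $\Delta=H(S_k)-H(R)$. The identity for a difference of inverses gives
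\[
g(S_k)-g(R)=\pi^{-1}e_i(H(R)^{-1}-I)u_i-H(R)^{-1}\Delta\gamma(S_k).
\]
On $\Omega$ we have $\Delta=u_iu_i'/\pi$. Off $\Omega$, the Frobenius norm of $\Delta$ is still at most $h_i/\pi$. Indeed, $G\mapsto H$ is the Frobenius projection onto the closed convex set $\{H:H\succeq I/2\}$, and such a projection does not increase distances. Also $\|\gamma(S_k)\|\le2\|b(S_k)\|\le2\|e\|/\pi$ by (\ref{pf:u}). With (\ref{pf:inv}), we get
\[
\|g(S_k)-g(R)\|^2\lesssim e_i^2\|(G(R)-I)u_i\|^2+\kappa\{u_i'\gamma(S_k)\}^2+h_i^2\|e\|^2\mathbf{1}_{\Omega^c}.
\]
For the first and third terms, condition on $\nu(1),\ldots,\nu(k-1)$. This determines $R$ and $\Omega$ and leaves $i$ uniform on at least $n_0$ units. For the second, condition on $S_k$, so that $i$ is uniform on $S_k$. By (\ref{pf:u}),
\[
n\E\|g(S_k)-g(R)\|^2\lesssim\sum_je_j^2\,\E\|(G(R)-I)u_j\|^2+\kappa\,\E\|b(S_k)\|^2+\kappa p\|e\|^2\Prob(\Omega^c).
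\]
The last two terms are $O(\kappa^2\|e\|^2)$, by the first paragraph and Lemma \ref{lem:gram}. So is the first: $G(R)u_j=\pi^{-1}\sum_{l\in R}P_{jl}u_l$ has mean $\frac{k-1}{m}u_j$, and (\ref{pf:srs}) gives
\[
\E\|(G(R)-I)u_j\|^2\le\frac1{\pi^2}\sum_lP_{jl}^2h_l+\frac4{m^2}\lesssim\kappa^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abadie et~al.(2025)]{abadie}
Abadie, A., M. Ghadiri, A. Jadbabaie, and M. JafariNodeh (2025): ``Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials,'' arXiv:2511.03236.

\bibitem[Aronow and Middleton(2013)]{am}
Aronow, P. M., and J. A. Middleton (2013): ``A class of unbiased estimators of the average treatment effect in randomized experiments,'' \emph{Journal of Causal Inference}, 1, 135--154.

\bibitem[Bayle et~al.(2020)]{bayle}
Bayle, P., A. Bayle, L. Janson, and L. Mackey (2020): ``Cross-validation confidence intervals for test error,'' arXiv:2007.12671.

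\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
Bousquet, O., and A. Elisseeff (2002): ``Stability and generalization,'' \emph{Journal of Machine Learning Research}, 2, 499--526.

\bibitem[Chiang et~al.(2023)Chiang, Matsushita and Otsu]{cmo}
Chiang, H. D., Y. Matsushita, and T. Otsu (2023): ``Regression adjustment in completely randomized experiments with many covariates,'' arXiv:2302.00469, revised version.

\bibitem[Devroye and Wagner(1979)]{devroye}
Devroye, L., and T. J. Wagner (1979): ``Distribution-free inequalities for the deleted and holdout error estimates,'' \emph{IEEE Transactions on Information Theory}, 25, 202--207.

\bibitem[Freedman(2008)]{freedman}
Freedman, D. A. (2008): ``On regression adjustments to experimental data,'' \emph{Advances in Applied Mathematics}, 40, 180--193.

\bibitem[Lei(2025)]{jlei}
Lei, J. (2025): ``A modern theory of cross-validation through the lens of stability,'' arXiv:2505.23592.

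\bibitem[Lei and Ding(2021)]{leiding}
Lei, L., and P. Ding (2021): ``Regression adjustment in completely randomized experiments with a diverging number of covariates,'' \emph{Biometrika}, 108, 815--828.

\bibitem[Li and Ding(2017)]{liding}
Li, X., and P. Ding (2017): ``General forms of finite population central limit theorems with applications to causal inference,'' \emph{Journal of the American Statistical Association}, 112, 1759--1769.

\bibitem[Lin(2013)]{lin}
Lin, W. (2013): ``Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique,'' \emph{Annals of Applied Statistics}, 7, 295--318.

\bibitem[Lu et~al.(2023)]{lu}
Lu, X., F. Yang, and Y. Wang (2023): ``Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates,'' arXiv:2309.02073.

\bibitem[Neyman(1923)]{neyman}
Neyman, J. (1923): ``On the application of probability theory to agricultural experiments. Essay on principles. Section 9,'' translated in \emph{Statistical Science}, 5 (1990), 465--472.

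\bibitem[Rogers and Wagner(1978)]{rogers}
Rogers, W. H., and T. J. Wagner (1978): ``A finite sample distribution-free performance bound for local discrimination rules,'' \emph{Annals of Statistics}, 6, 506--514.

\bibitem[Song(2025)]{song}
Song, D. (2025): ``Neumann-series corrections for regression adjustment in randomized experiments,'' arXiv:2511.08539.

\bibitem[Tropp(2011)]{tropp}
Tropp, J. A. (2011): ``Improved analysis of the subsampled randomized Hadamard transform,'' \emph{Advances in Adaptive Data Analysis}, 3, 115--126; arXiv:1011.1595.

\bibitem[Wu and Gagnon-Bartsch(2018)]{wu}
Wu, E., and J. A. Gagnon-Bartsch (2018): ``The LOOP estimator: Adjusting for covariates in randomized experiments,'' \emph{Evaluation Review}, 42, 458--488.

\bibitem[Zhao et~al.(2024)]{zhao}
Zhao, S., X. Wang, L. Liu, and X. Zhang (2024): ``Covariate adjustment in randomized experiments motivated by higher-order influence functions,'' arXiv:2411.08491.

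\end{thebibliography}

\end{document}
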